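\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{{\bf u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the numerical stability of RCLUPP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RCLUPP is an algorithm of Fan, Guan and Qiao for QR decomposition of a tall-skinny matrix of full column rank. It builds a triangular preconditioner from a sketch, an LU decomposition and a HouseholderQR, and then calls CholeskyQR2. We give a short proof of their theorem on its orthogonality and residual. The main step compares both the sketch and the computed preconditioner, vector by vector, with the product of the computed LU factors. This single comparison bounds the condition number of the preconditioned matrix and the size of the preconditioner at once. The proof needs only textbook rounding error bounds, and assumes no theorem on CholeskyQR2. It holds under the original hypotheses, gives smaller constants in both bounds, and covers either order of multiplying the triangular factors.
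\end{abstract}

\section{Introduction}
Let $X \in \mathbb{R}^{m\times n}$ have $m \ge n$ and $\mbox{rank}(X)=n$. We study the floating-point computation of
\[
X=QR,
\]
where $Q \in \mathbb{R}^{m\times n}$ has orthonormal columns and $R \in \mathbb{R}^{n\times n}$ is upper-triangular. CholeskyQR (Algorithm~\ref{alg:cholqr}) is a popular choice when $m \gg n$, because it needs very little communication. CholeskyQR2 applies it a second time, to the computed $Q$, and multiplies the two triangular factors.

\begin{algorithm}[H]
\caption{$[Q,R]=\mbox{CholeskyQR}(X)$}
\label{alg:cholqr}
\begin{algorithmic}[1]
\STATE $G=X^{\top}X$,
\STATE $R=\mbox{Cholesky}(G)$,
\STATE solve $QR=X$ for $Q$ by substitution.
\end{algorithmic}
\end{algorithm}

Forming $G$ squares the condition number, so an ill-conditioned $X$ has to be preconditioned first. This can be done with a shift \cite{Shifted}, with LU decomposition with partial pivoting \cite{LUChol}, or with a random sketch \cite{Balabanov,Higgins}. Fan, Guan and Qiao \cite{FGQ} combine the last two devices in RCLUPP (Algorithm~\ref{alg:RCLUPP}). Their main theorem \cite[Theorem 3.1]{FGQ} bounds the loss of orthogonality and the residual of its output.

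\begin{algorithm}[H]
\caption{$[Q,R]=\mbox{RCLUPP}(X)$, with a sketch matrix $S \in \mathbb{R}^{s\times m}$, $n \le s \le m$}
\label{alg:RCLUPP}
\begin{algorithmic}[1]
\STATE $X_{s}=SX$,
\STATE factor $PX_{s}=MN$ by LU decomposition with partial pivoting, $M \in \mathbb{R}^{s\times n}$, $N \in \mathbb{R}^{n\times n}$,
\STATE $[Q_{s},R_{0}]=\mbox{HouseholderQR}(M)$,
\STATE $R_{1}=R_{0}N$,
\STATE solve $Q_{1}R_{1}=X$ for $Q_{1}$ by substitution,
\STATE $[Q_{2},R_{2}]=\mbox{CholeskyQR}(Q_{1})$, \ $[Q,R_{3}]=\mbox{CholeskyQR}(Q_{2})$,
\STATE $R=R_{3}R_{2}R_{1}$.
\end{algorithmic}
\end{algorithm}

In this work we reprove that theorem by a shorter route. We show that the computed preconditioner $\hat{R}_{1}$ satisfies
\[
0.8\norm{\hat{R}_{1}x}_{2} \le \norm{SXx}_{2} \le 1.25\norm{\hat{R}_{1}x}_{2} \quad \mbox{for all } x \in \mathbb{R}^{n}.
\]
The reason is that each of the four rounding errors in steps 1--4 changes these lengths by a few percent of one reference length, $\norm{\hat{M}\hat{N}x}_{2}$. The errors therefore add, and none has to be carried through the inverse of a later factor. The inequality shows that $\hat{Q}_{1}$ is well-conditioned, which leads to the orthogonality bound. It also shows that $\hat{R}_{1}$ is not much larger than $X$, which leads to the residual bound. For the residual we use one more observation: the last Cholesky factor is almost diagonal, so step 7 can be treated as a single operation.

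Section~\ref{sec:development} recalls the earlier analyses and what we owe to them. Section~\ref{sec:stability} contains the hypotheses and the complete proof. Section~\ref{sec:comparison} compares it with the original, and Section~\ref{sec:conclusions} concludes.

We write $\norm{\cdot}_{2}$ and $\norm{\cdot}_{F}$ for the spectral and Frobenius norms, $\sigma_{n}(A)$ for the smallest singular value of a matrix with $n$ columns, and $\kappa_{2}(A)=\norm{A}_{2}/\sigma_{n}(A)$. Absolute values of matrices and inequalities between them are entrywise. A hat marks a computed quantity, $\uu$ is the unit roundoff, and $\gamma_{j}=j\uu/(1-j\uu)$. As usual, underflow and overflow are excluded. We freely use $\norm{A}_{F} \le \sqrt{n}\norm{A}_{2}$ and $\norm{AB}_{F} \le \min(\norm{A}_{2}\norm{B}_{F},\norm{A}_{F}\norm{B}_{2})$. We also use that $\norm{Ax}_{2} \le c\norm{Bx}_{2}$ for all $x$ implies $\norm{A}_{2} \le c\norm{B}_{2}$ and, column by column, $\norm{A}_{F} \le c\norm{B}_{F}$.

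\section{Development of the error analysis}
\label{sec:development}
The results in this section are quoted for context and credit. None of them is used in the proof. From now on,
\[
\eta=mn\uu+n(n+1)\uu.
\]

\subsection{CholeskyQR2}
Yamamoto, Nakatsukasa, Yanagisawa and Fukaya \cite{Yamamoto} show that, when $8\kappa_{2}(X)\sqrt{\eta} \le 1$, the loss of orthogonality is $\mathcal{O}(\eta\kappa_{2}(X)^{2})$ after one pass of CholeskyQR and at most $6\eta$ after two. Garrison and Ipsen \cite{Garrison} give spectral-norm perturbation bounds for one pass, with or without a preconditioner. Lemma~\ref{lem:pass} below is a compact Frobenius-norm version of this known one-pass argument.

\subsection{Preconditioning by sketching and by LU decomposition}
Preconditioning with the triangular factor of a sketch goes back to Rokhlin and Tygert \cite{Rokhlin}. Its use in CholeskyQR is analyzed by Balabanov \cite{Balabanov} and by Higgins, Szyld, Boman and Yamazaki \cite{Higgins}. Terao, Ozaki and Ogita \cite{LUChol} introduce and analyze LU preconditioning.

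The closest precedent for our reference length is the work of Liu and Fasi \cite[Theorem 2]{Liu}. They measure the quality of a low-precision LU decomposition by the extreme values of $\norm{Xx}_{2}/\norm{\hat{L}\hat{U}x}_{2}$, and bound the condition number of the preconditioned matrix in those terms. Their theorem concerns an algorithm without sketching and requires $\kappa_{2}(\hat{L})=\mathcal{O}(\uu^{-1/2})$, so it does not cover RCLUPP.

\subsection{RCLUPP and RCLUPPr}
Under the hypotheses listed in Section~\ref{sec:stability}, \cite[Theorem 3.1]{FGQ} states that, with probability at least $1-p$,
\begin{equation} \label{eq:original}
\norm{\hat{Q}^{\top}\hat{Q}-I_{n}}_{F} \le 6\eta, \qquad
\norm{\hat{Q}\hat{R}-X}_{F} \le \Delta,
\end{equation}
where
\[
\Delta=\frac{h}{\sqrt{1-\epsilon}}\left(4.36n\sqrt{n}\uu\norm{X}_{F}+3.02n^{2}\uu\norm{X}_{2}\right), \qquad
h=\left(\frac{0.78}{\sqrt{1+\epsilon}}-\frac{0.1}{\sqrt{1-\epsilon}}\right)^{-1}.
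\]
The proof estimates $\hat{R}_{0}^{-1}$, $\hat{R}_{1}^{-1}$ and $\hat{N}\hat{R}_{1}^{-1}$ in turn, inserts these into an expansion of $PSX\hat{R}_{1}^{-1}-\hat{Q}_{s}$, and then appeals to \cite{Yamamoto}. Guan et al.\ \cite{RCLUPPr} follow the same plan for the variant RCLUPPr. We keep three elementary ingredients of \cite{FGQ} and rederive them below: the estimate of the error in forming $SX$, the passage from $X\hat{R}_{1}^{-1}$ to $\hat{Q}_{1}$, and the telescoping of the residual.

\section{Numerical stability of RCLUPP}
\label{sec:stability}
Let $0<\epsilon<1$ and put
\[
a=\sqrt{1-\epsilon}, \qquad b=\sqrt{1+\epsilon}, \qquad t=a/b, \qquad \gamma=1.02n\uu.
\]
The sketch matrix $S$ is an $(\epsilon,p,n)$ oblivious $\ell_{2}$-subspace embedding. By definition, this implies that the event
\begin{equation} \label{eq:embed}
a\norm{Xx}_{2} \le \norm{SXx}_{2} \le b\norm{Xx}_{2} \quad \mbox{for all } x \in \mathbb{R}^{n}
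\end{equation}
has probability at least $1-p$. Randomness plays no other role. The first hypothesis of \cite{FGQ} is
\begin{equation} \label{eq:H1}
t>0.1+\tfrac{40}{3}\sqrt{\eta}.
\end{equation}
Since $t<1$, it gives $\eta<0.005$, and hence $\gamma_{j} \le 1.02j\uu$ for $j \le \max(m,n+1)$.

We use the following facts from \cite[Section 3.5 and Theorems 9.3, 8.5, 10.3, 10.7]{Higham}.
\begin{itemize}
\item[(F1)] A matrix product with inner dimension $j$ satisfies $\abs{fl(AB)-AB} \le \gamma_{j}\abs{A}\abs{B}$.
\item[(F2)] The computed LU factors of a matrix $A$ with $n$ columns satisfy $\abs{PA-\hat{M}\hat{N}} \le \gamma_{n}\abs{\hat{M}}\abs{\hat{N}}$.
\item[(F3)] If $T \in \mathbb{R}^{n\times n}$ is triangular and nonsingular, and $Y$ is the solution of $YT=A$ computed by substitution, then $\abs{YT-A} \le \gamma_{n}\abs{Y}\abs{T}$.
\item[(F4)] If $G \in \mathbb{R}^{n\times n}$ is symmetric and $\lambda_{\min}(G)>2n(n+1)\uu\norm{G}_{2}$, then Cholesky decomposition runs to completion. The computed factor $T$ is nonsingular, and $\abs{T^{\top}T-G} \le \gamma_{n+1}\abs{T}^{\top}\abs{T}$.
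\end{itemize}
The condition in (F4) implies Demmel's condition $\lambda_{\min}(H)>n\gamma_{n+1}/(1-\gamma_{n+1})$ in \cite[Theorem 10.7]{Higham}, where $H$ is $G$ scaled to unit diagonal, because $\lambda_{\min}(H) \ge \lambda_{\min}(G)/\norm{G}_{2}$. Multiplying $YT-A$ by $T^{-1}$ in (F3) gives
\begin{equation} \label{eq:solve}
\norm{Y-AT^{-1}}_{F} \le \tau(T)\norm{Y}_{2}, \qquad \tau(T):=\frac{\gamma\sqrt{n}\norm{T}_{F}}{\sigma_{n}(T)}.
\end{equation}

The errors in steps 1--4 of Algorithm~\ref{alg:RCLUPP} are
\begin{align}
E_{a}&=SX-\hat{X}_{s}, & \norm{E_{a}}_{F} &\le 1.02m\uu\norm{S}_{F}\norm{X}_{F}, \label{eq:Ea}\\
E_{b}&=P\hat{X}_{s}-\hat{M}\hat{N}, & \norm{E_{b}}_{F} &\le \gamma\norm{\hat{M}}_{F}\norm{\hat{N}}_{F}, \label{eq:Eb}\\
E_{c}&=\hat{M}-\hat{Q}_{s}\hat{R}_{0}, & \norm{E_{c}}_{F} &\le 1.02sn\uu\norm{\hat{M}}_{F}, \quad \norm{\hat{Q}_{s}^{\top}\hat{Q}_{s}-I_{n}}_{2} \le 0.02, \label{eq:Ec}\\
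E_{d}&=\hat{R}_{0}\hat{N}-\hat{R}_{1}, & \norm{E_{d}}_{F} &\le \gamma\norm{\hat{R}_{0}}_{F}\norm{\hat{N}}_{F}. \label{eq:Ed}
\end{align}
Here \eqref{eq:Ea}, \eqref{eq:Eb} and \eqref{eq:Ed} follow from (F1) and (F2). Line \eqref{eq:Ec} is the normwise form of the model of HouseholderQR assumed in \cite[(11), (20)]{FGQ}, and we assume it as well.

With $k=\norm{E_{a}}_{F}/\norm{X}_{2}$ and $k_{1}=\norm{\hat{M}}_{F}/\norm{\hat{M}}_{2}$, the other hypotheses we take from \cite{FGQ} are
\begin{align}
a&>1.02m\sqrt{n}\uu\norm{S}_{F}, \label{eq:H2}\\
\kappa_{2}(\hat{M}) &\le \frac{1}{25.5snk_{1}\uu}, \label{eq:H3}\\
\kappa_{2}(\hat{M})\kappa_{2}(\hat{N}) &\le \frac{1}{21.4p_{2}}, \qquad p_{2}=\max\left(k_{1}n\sqrt{n}\uu,\frac{k}{a-k}\right). \label{eq:H4}
\end{align}
Note that $k<a$ by \eqref{eq:Ea} and \eqref{eq:H2}. The original theorem makes two more assumptions. One is $t>5/39$, which says that $h$ is positive. The other is an upper bound on $\uu$ \cite[(7)]{FGQ}, which we do not need.

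\subsection{Three bounds for RCLUPP}

\subsubsection{Bounding $\norm{\hat{R}_{1}x}_{2}$}

\begin{lemma}[The preconditioner and the sketch]
\label{lem:precond}
Assume \eqref{eq:embed}, \eqref{eq:H1} and \eqref{eq:H2}--\eqref{eq:H4}. Then $\hat{R}_{1}$ is nonsingular, $\tau(\hat{R}_{1}) \le 0.06$, and
\begin{equation} \label{eq:key}
0.8\norm{\hat{R}_{1}x}_{2} \le \norm{SXx}_{2} \le 1.25\norm{\hat{R}_{1}x}_{2} \quad \mbox{for all } x \in \mathbb{R}^{n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_{n}(\hat{M})\sigma_{n}(\hat{N})>0$ and $w(x)=\norm{\hat{M}\hat{N}x}_{2}$, so that $w(x) \ge \sigma\norm{x}_{2}$. Hypothesis \eqref{eq:H4} reads $p_{2}\norm{\hat{M}}_{2}\norm{\hat{N}}_{2} \le \sigma/21.4$. In particular,
\begin{equation} \label{eq:small}
\gamma\norm{\hat{M}}_{F}\norm{\hat{N}}_{F} \le \gamma\sqrt{n}\norm{\hat{M}}_{F}\norm{\hat{N}}_{2} \le 0.048\sigma.
\end{equation}

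We first compare $SX$ with $\hat{M}\hat{N}$. By \eqref{eq:small}, $\norm{E_{b}}_{F} \le 0.048\sigma$. Together with \eqref{eq:embed}, this gives $(a-k)\norm{X}_{2} \le \norm{\hat{X}_{s}}_{2} \le 1.048\norm{\hat{M}}_{2}\norm{\hat{N}}_{2}$. Hence $\norm{E_{a}}_{F}=k\norm{X}_{2} \le 1.048p_{2}\norm{\hat{M}}_{2}\norm{\hat{N}}_{2} \le 0.049\sigma$. Since $PSX=\hat{M}\hat{N}+E_{b}+PE_{a}$,
\begin{equation} \label{eq:side1}
0.9\,w(x) \le \norm{SXx}_{2} \le 1.1\,w(x).
\end{equation}

Next we compare $\hat{R}_{1}$ with $\hat{M}\hat{N}$. By \eqref{eq:Ec} and \eqref{eq:H3}, $\norm{E_{c}}_{F} \le 0.04\sigma_{n}(\hat{M})$, so $\norm{\hat{Q}_{s}\hat{R}_{0}y}_{2}$ differs from $\norm{\hat{M}y}_{2}$ by at most $0.04\norm{\hat{M}y}_{2}$ for every $y$. The singular values of $\hat{Q}_{s}$ lie in $[\sqrt{0.98},\sqrt{1.02}]$, and therefore
\[
0.95\norm{\hat{M}y}_{2} \le \norm{\hat{R}_{0}y}_{2} \le 1.051\norm{\hat{M}y}_{2}.
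\]
Thus $\norm{\hat{R}_{0}}_{F} \le 1.051\norm{\hat{M}}_{F}$, and $\norm{E_{d}}_{F} \le 0.051\sigma$ by \eqref{eq:small}. Taking $y=\hat{N}x$ and using $\hat{R}_{1}=\hat{R}_{0}\hat{N}-E_{d}$, we get
\begin{equation} \label{eq:side2}
0.89\,w(x) \le \norm{\hat{R}_{1}x}_{2} \le 1.11\,w(x).
\end{equation}

Now \eqref{eq:side1} and \eqref{eq:side2} give \eqref{eq:key}. Also, \eqref{eq:side2} gives $\sigma_{n}(\hat{R}_{1}) \ge 0.89\sigma$ and $\norm{\hat{R}_{1}}_{F} \le 1.11\norm{\hat{M}}_{F}\norm{\hat{N}}_{2}$. By \eqref{eq:small}, $\tau(\hat{R}_{1}) \le 1.11\cdot 0.048/0.89<0.06$.
\end{proof}

\subsubsection{Bounding one pass of CholeskyQR}

\begin{lemma}[One pass]
\label{lem:pass}
Let $A \in \mathbb{R}^{m\times n}$ satisfy $\delta:=\eta\kappa_{2}(A)^{2} \le 1/64$. Then CholeskyQR applied to $A$ runs to completion, and its computed output $[Y,T]$ satisfies
\begin{align*}
\norm{T^{\top}T-A^{\top}A}_{F} &\le 1.05\eta\norm{A}_{2}^{2}, & \norm{T}_{2} &\le 1.01\norm{A}_{2},\\
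\norm{Y^{\top}Y-I_{n}}_{F} &\le 2.2\delta, & \norm{Y}_{2} &\le 1.02.
\end{align*}
\end{lemma}

\begin{proof}
All the inequalities involved are homogeneous, so we normalize $\sigma_{n}(A)=1$ and write $\kappa=\norm{A}_{2} \ge 1$. By (F1), the computed Gram matrix has $\norm{\hat{G}-A^{\top}A}_{F} \le 1.02mn\uu\kappa^{2} \le 0.02$. Hence $\lambda_{\min}(\hat{G})/\norm{\hat{G}}_{2} \ge 0.96/\kappa^{2}>60\eta$, and (F4) applies.

Let $E=T^{\top}T-A^{\top}A$ and $\mu=\max(\kappa,\norm{T}_{2})$. Adding the errors in (F1) and (F4) gives $\norm{E}_{F} \le 1.02\eta\mu^{2}$. Since $\mu^{2} \le \kappa^{2}+\norm{E}_{F}$ and $\eta \le 1/64$, we obtain in turn
\[
\mu \le 1.01\kappa, \qquad \norm{E}_{F} \le 1.05\delta, \qquad \sigma_{n}(T) \ge \sqrt{1-1.05\delta} \ge 0.99.
\]

Put $W=AT^{-1}$. Then $W^{\top}W-I_{n}=-T^{-\top}ET^{-1}$ has Frobenius norm at most $1.1\delta$, so $\norm{W}_{2} \le 1.01$. Since $2n^{2}\uu \le \eta$, we have $\tau(T) \le 1.02n^{2}\uu\cdot 1.01\kappa/0.99 \le 0.53\delta$. By \eqref{eq:solve}, $\norm{Y-W}_{F} \le 0.53\delta\norm{Y}_{2}$, and so $\norm{Y}_{2} \le 1.01/(1-0.53\delta) \le 1.02$. Finally,
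\[
Y^{\top}Y-I_{n}=(W^{\top}W-I_{n})+Y^{\top}(Y-W)+(Y-W)^{\top}W
\]
has Frobenius norm at most $1.1\delta+(1.02+1.01)\cdot 0.53\cdot 1.02\,\delta \le 2.2\delta$.
\end{proof}

\subsubsection{Bounding $\norm{\,\abs{T}\,}_{2}$}
A triangular matrix that is nearly orthogonal is nearly diagonal. This is familiar from the perturbation theory of Cholesky decomposition \cite{Edelman,Stewart}, and we need only a crude form of it.

\begin{lemma}[A nearly diagonal factor]
\label{lem:diag}
If $T \in \mathbb{R}^{n\times n}$ is upper-triangular and $\norm{T^{\top}T-I_{n}}_{F} \le 0.05$, then $\norm{\,\abs{T}\,}_{2} \le 1.1$.
\end{lemma}

\begin{proof}
Since $T^{-\top}$ is lower-triangular, $T$ has the same strictly upper part as $T-T^{-\top}=T^{-\top}(T^{\top}T-I_{n})$. That part therefore has Frobenius norm at most $0.05/\sqrt{0.95}<0.06$. The diagonal entries of $T$ have modulus at most $\norm{T}_{2} \le \sqrt{1.05}<1.03$.
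\end{proof}

\subsection{Rounding error analysis of RCLUPP}
Conditions \eqref{eq:H2}--\eqref{eq:H4} depend on $S$, so the theorem is stated for each realization of $S$ in the event \eqref{eq:embed}.

\begin{theorem}[Orthogonality and residual of RCLUPP]
\label{thm:main}
Let $X \in \mathbb{R}^{m\times n}$ have rank $n$. On the event \eqref{eq:embed}, and so with probability at least $1-p$, the following holds. If \eqref{eq:H1} and \eqref{eq:H2}--\eqref{eq:H4} are satisfied, then RCLUPP runs to completion and, for either order of multiplication in step 7,
\begin{align}
\norm{\hat{Q}^{\top}\hat{Q}-I_{n}}_{F} &\le 2.4\,(mn\uu+n(n+1)\uu), \label{eq:ortho}\\
\norm{\hat{Q}\hat{R}-X}_{F} &\le \sqrt{\frac{1+\epsilon}{1-\epsilon}}\left(5.6n\sqrt{n}\uu\norm{X}_{F}+3.7n^{2}\uu\norm{X}_{2}\right). \label{eq:res}
\end{align}
If also $t>5/39$, as assumed in \cite{FGQ}, then these bounds imply \eqref{eq:original}.
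\end{theorem}

\begin{proof}
Write $q=\norm{\hat{Q}_{1}}_{2}$. We treat the orthogonality first and then the residual.

\subsubsection{Bounding $\norm{\hat{Q}^{\top}\hat{Q}-I_{n}}_{F}$}
By \eqref{eq:embed} and \eqref{eq:key}, the singular values of $X\hat{R}_{1}^{-1}$ lie in $[0.8/b,\,1.25/a]$. By \eqref{eq:solve} and Lemma~\ref{lem:precond}, $\norm{\hat{Q}_{1}-X\hat{R}_{1}^{-1}}_{2} \le 0.06q$. Hence
\begin{equation} \label{eq:Q1}
q \le \frac{1.25}{0.94a} \le \frac{4}{3a}, \qquad
\sigma_{n}(\hat{Q}_{1}) \ge \frac{0.8}{b}-0.06q \ge \frac{0.8(t-0.1)}{a}.
\end{equation}
With \eqref{eq:H1}, this gives $\kappa_{2}(\hat{Q}_{1}) \le \frac{5}{3(t-0.1)}<\frac{1}{8\sqrt{\eta}}$. So Lemma~\ref{lem:pass} applies to $\hat{Q}_{1}$ and yields
\begin{equation} \label{eq:Q2}
\norm{\hat{Q}_{2}^{\top}\hat{Q}_{2}-I_{n}}_{F} \le 2.2/64<0.035.
\end{equation}
Thus $\kappa_{2}(\hat{Q}_{2})^{2} \le 1.035/0.965<1.08$. Lemma~\ref{lem:pass} now applies to $\hat{Q}_{2}$, with $\delta \le 1.08\eta<1/64$, and gives \eqref{eq:ortho}.

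\subsubsection{Bounding $\norm{\hat{Q}\hat{R}-X}_{F}$}
The two applications of Lemma~\ref{lem:pass} also give $\norm{\hat{R}_{2}}_{2} \le 1.01q$ and $\norm{\hat{Q}_{2}}_{2},\norm{\hat{Q}}_{2} \le 1.02$. With \eqref{eq:Q2}, they give $\norm{\hat{R}_{3}^{\top}\hat{R}_{3}-I_{n}}_{F} \le 1.05\cdot 1.02^{2}\eta+0.035<0.05$. So $\norm{\,\abs{\hat{R}_{3}}\,}_{2} \le 1.1$ by Lemma~\ref{lem:diag}.

Define the errors of the three triangular solves and of step 7 by
\[
F_{1}=\hat{Q}_{1}\hat{R}_{1}-X, \quad F_{2}=\hat{Q}_{2}\hat{R}_{2}-\hat{Q}_{1}, \quad F_{3}=\hat{Q}\hat{R}_{3}-\hat{Q}_{2}, \quad D=\hat{R}-\hat{R}_{3}\hat{R}_{2}\hat{R}_{1}.
\]
Then
\begin{equation} \label{eq:telescope}
\hat{Q}\hat{R}-X=F_{1}+F_{2}\hat{R}_{1}+F_{3}\hat{R}_{2}\hat{R}_{1}+\hat{Q}D.
\end{equation}
In either order of multiplication, two uses of (F1) give $\abs{D} \le (2\gamma+\gamma^{2})\abs{\hat{R}_{3}}\abs{\hat{R}_{2}}\abs{\hat{R}_{1}}$, where $2\gamma+\gamma^{2} \le 2.05n\uu$. Together with (F3), this bounds the four terms:
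\begin{alignat*}{2}
\norm{F_{1}}_{F} &\le \gamma\norm{\hat{Q}_{1}}_{F}\norm{\hat{R}_{1}}_{F} &&\le 1.02n\sqrt{n}\uu\cdot q\norm{\hat{R}_{1}}_{F},\\
\norm{F_{2}\hat{R}_{1}}_{F} &\le \gamma\norm{\hat{Q}_{2}}_{F}\norm{\hat{R}_{2}}_{F}\norm{\hat{R}_{1}}_{2} &&\le 1.06n^{2}\uu\cdot q\norm{\hat{R}_{1}}_{2},\\
\norm{F_{3}\hat{R}_{2}\hat{R}_{1}}_{F} &\le \gamma\norm{\hat{Q}}_{F}\cdot 1.1\cdot\norm{\hat{R}_{2}}_{2}\norm{\hat{R}_{1}}_{2} &&\le 1.16n^{2}\uu\cdot q\norm{\hat{R}_{1}}_{2},\\
\norm{\hat{Q}D}_{F} &\le 2.05n\uu\norm{\hat{Q}}_{2}\cdot 1.1\cdot\norm{\hat{R}_{2}}_{F}\norm{\hat{R}_{1}}_{F} &&\le 2.33n\sqrt{n}\uu\cdot q\norm{\hat{R}_{1}}_{F}.
\end{alignat*}
By \eqref{eq:key} and \eqref{eq:embed}, $\norm{\hat{R}_{1}x}_{2} \le 1.25b\norm{Xx}_{2}$ for all $x$. With \eqref{eq:Q1}, we get
\[
q\norm{\hat{R}_{1}}_{F} \le \frac{5}{3t}\norm{X}_{F}, \qquad q\norm{\hat{R}_{1}}_{2} \le \frac{5}{3t}\norm{X}_{2}.
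\]
Since $\frac{5}{3}(1.02+2.33)<5.6$ and $\frac{5}{3}(1.06+1.16)=3.7$, summing in \eqref{eq:telescope} proves \eqref{eq:res}.

Finally, let $5/39<t<1$. Then $0<0.78t-0.1<0.68t$, so $h/a=1/(0.78t-0.1)>1/(0.68t)$. As $4.36/0.68>5.6$ and $3.02/0.68>3.7$, the right side of \eqref{eq:res} is less than $\Delta$. This proves \eqref{eq:original}.
\end{proof}

\section{Comparison with the original analysis}
\label{sec:comparison}

\subsection{Comparison of the proofs}
Table~\ref{tab:proofs} lists the parts of the original argument that are removed or replaced. Its first two rows are separate arguments in \cite{FGQ} and \cite{RCLUPPr}, while here both follow from \eqref{eq:key}.

\begin{table}[ht]
\caption{Comparison of the steps in the two proofs}
\label{tab:proofs}
\centering
\small
\begin{tabular}{||p{0.19\textwidth} p{0.44\textwidth} p{0.25\textwidth}||}
\hline
Task & Proof in \cite{FGQ} & This work \\
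\hline
Singular values of $X\hat{R}_{1}^{-1}$ & Successive bounds for $\hat{R}_{0}^{-1}$, $\hat{R}_{1}^{-1}$ and $\hat{N}\hat{R}_{1}^{-1}$, then a four-term expansion of $PSX\hat{R}_{1}^{-1}-\hat{Q}_{s}$ & Triangle inequality against $\norm{\hat{M}\hat{N}x}_{2}$ \\
\hline
$\hat{R}_{1}$ in terms of $X$ & A second perturbation argument, through $\sigma_{n}(\hat{Q}_{1})$ and the error of step 5 & Read off from \eqref{eq:key} \\
\hline
CholeskyQR2 & Theorem 3.3 of \cite{Yamamoto} and two intermediate estimates of that paper & Lemma~\ref{lem:pass}, proved here and used twice \\
\hline
Forming $\hat{R}$ & Two error matrices, and two norms of the rounded partial product & One error matrix $D$, with Lemma~\ref{lem:diag} \\
\hline
\end{tabular}
\end{table}

\subsection{Comparison of accuracy}
Table~\ref{tab:bounds} shows the bounds. The original residual bound tends to infinity as $t$ decreases to $5/39$. This pole comes from estimating $\hat{R}_{1}$ through $\sigma_{n}(\hat{Q}_{1})$, and it disappears with that step. Also, the algorithm as printed in \cite{FGQ} forms $(R_{3}R_{2})R_{1}$, whereas the proof there treats $R_{3}(R_{2}R_{1})$. Theorem~\ref{thm:main} covers both.

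\begin{table}[ht]
\caption{Comparison of the bounds, with $t=\sqrt{(1-\epsilon)/(1+\epsilon)}$}
\label{tab:bounds}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c c c||}
\hline
Source & $\norm{\hat{Q}^{\top}\hat{Q}-I_{n}}_{F}$ & $\norm{\hat{Q}\hat{R}-X}_{F}$ \\
\hline
\cite[Theorem 3.1]{FGQ} & $6\eta$ & $(4.36n\sqrt{n}\uu\norm{X}_{F}+3.02n^{2}\uu\norm{X}_{2})/(0.78t-0.1)$ \\
\hline
Theorem~\ref{thm:main} & $2.4\eta$ & $(5.6n\sqrt{n}\uu\norm{X}_{F}+3.7n^{2}\uu\norm{X}_{2})/t$ \\
\hline
\end{tabular}
\end{table}

\subsection{Discussions of \eqref{eq:Ec}}
The standard backward error bound for HouseholderQR \cite[Theorem 19.4]{Higham} contains an unspecified constant $c$, which \cite{FGQ} sets to $1$. We kept that convention in \eqref{eq:Ec} in order to prove the same theorem. The bound on $E_{c}$ enters our proof only through $\norm{E_{c}}_{F} \le 0.04\sigma_{n}(\hat{M})$. So if that bound is multiplied by $c$, Theorem~\ref{thm:main} remains true with $25.5c$ in place of $25.5$ in \eqref{eq:H3}. Since the algorithm never uses $\hat{Q}_{s}$, this matrix may also be taken to be the exactly orthonormal factor supplied by the backward error bound.

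\section{Conclusions and discussions}
\label{sec:conclusions}
The stability of RCLUPP follows from the comparison \eqref{eq:key} between the preconditioner and the sketch, together with two elementary lemmas on Cholesky factors. The resulting proof recovers the theorem of Fan, Guan and Qiao with smaller constants.

The LU and Householder steps appear only in Lemma~\ref{lem:precond}. Consequently, under \eqref{eq:embed} and \eqref{eq:H1}, the bounds \eqref{eq:ortho} and \eqref{eq:res} hold for any upper-triangular preconditioner that satisfies \eqref{eq:key} and $\tau(\hat{R}_{1}) \le 0.06$, however it is computed. For another preconditioner, these are the only two properties that need to be checked.

\begin{thebibliography}{99}

\bibitem{Balabanov}
O.~Balabanov, Randomized Cholesky QR factorizations, arXiv:2210.09953 (2022).

\bibitem{Edelman}
A.~Edelman and W.~F.~Mascarenhas, On Parlett's matrix norm inequality for the Cholesky decomposition, \emph{Numer. Linear Algebra Appl.} 2 (1995), 243--250.

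\bibitem{FGQ}
Y.~Fan, H.~Guan and Z.~Qiao, A new randomized CholeskyQR based on LU decomposition with partial pivoting, arXiv:2412.06551.

\bibitem{Shifted}
T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto and Y.~Yanagisawa, Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices, \emph{SIAM J. Sci. Comput.} 42 (2020), A477--A503.

\bibitem{Garrison}
J.~E.~Garrison and I.~C.~F.~Ipsen, A randomized preconditioned Cholesky-QR algorithm, arXiv:2406.11751 (2024).

\bibitem{RCLUPPr}
H.~Guan, Z.~Zou, Y.~Wei, Y.~Chen, P.~You and Y.~Fan, Analysis of RCLUPPr: stability, robustness and acceleration, arXiv:2607.15561 (2026).

\bibitem{Higgins}
A.~J.~Higgins, D.~B.~Szyld, E.~G.~Boman and I.~Yamazaki, Analysis of randomized Householder-Cholesky QR factorization with multisketching, arXiv:2309.05868 (2023).

\bibitem{Higham}
N.~J.~Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

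\bibitem{Liu}
Y.~Liu and M.~Fasi, Three mixed-precision preconditioners for CholeskyQR, arXiv:2611.32915 (2026).

\bibitem{Rokhlin}
V.~Rokhlin and M.~Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, \emph{Proc. Natl. Acad. Sci. USA} 105 (2008), 13212--13217.

\bibitem{Stewart}
G.~W.~Stewart, On the perturbation of LU, Cholesky, and QR factorizations, \emph{SIAM J. Matrix Anal. Appl.} 14 (1993), 1141--1145.

\bibitem{LUChol}
T.~Terao, K.~Ozaki and T.~Ogita, LU-Cholesky QR algorithms for thin QR decomposition, \emph{Parallel Comput.} 92 (2020), 102571.

\bibitem{Yamamoto}
Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa and T.~Fukaya, Roundoff error analysis of the CholeskyQR2 algorithm, \emph{Electron. Trans. Numer. Anal.} 44 (2015), 306--326.

\end{thebibliography}

\end{document}
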